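\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Three Regret Rates for Bandit Resource Allocation\\ with Unknown Costs and a Changing Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies multi-armed bandits whose rewards and resource costs are random with unknown distributions. Resources are replenished at known rates that change from season to season, and no stock may ever be negative. With a constant rate, a nondegenerate linear program is known to give logarithmic regret. We show that a single change of rate breaks this rule, and we determine what replaces it. At nondegenerate parameters the optimal regret has one of the orders $\log n$, $\sqrt n$ and $n^{2/3}$, which can be read from the optimal basis. Each order occurs on an open set, the lower bounds hold at almost every fixed parameter, and one policy attains all three. We find the exact constant in the logarithmic case for any number of seasons, and in all three cases for two seasons. We also give the exact constant when costs are known.
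\end{abstract}

\section{Introduction}

Consider a controller who activates one of several bandits in each period. An activation earns a reward and draws on the stocks of several resources. Supplies arrive in every period, unused amounts are kept, and nothing can be borrowed. For known costs and a constant supply rate, Burnetas, Kanavetas and Katehakis \cite{bkk17,bkk18} developed an asymptotic theory of this problem in the sense of \cite{lr,bk96}. Its regret is $M(\theta)\log n$, where $M(\theta)$ is a sum of reduced costs divided by information numbers. They close \cite{bkk18} by proposing the study of evolving constraints. Here we develop that theory. The horizon consists of $m$ seasons of $n$ periods, each with its own supply rate, and costs as well as rewards may be unknown.

There is a large literature on bandits with unknown costs. With one initial budget, the worst case regret has order $\sqrt n$ up to logarithms \cite{bks,ad}, and the regret is $O(\log n)$ when the underlying linear program (LP) is nondegenerate \cite{fj,lsy}. Logarithmic bounds under stationary replenishment and constraints in every period are proved in \cite{kk,ety}. Replenishable budgets with possibly adversarial outcomes are treated in \cite{bccf}, and replenishment in online linear programming in \cite{chen}.

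The first difference from this work is that nondegeneracy no longer decides the rate. Call a season \emph{balanced} if the optimal plan uses in it exactly one more bandit than the number of stocks that are empty at its end. We prove the following classification.
\begin{center}
\begin{tabular}{p{10.3cm}l}
\hline
Optimal plan & Optimal regret\\ \hline
Every season is balanced & $(M(\theta)+o(1))\log n$\\
The plan for some season depends on the mean cost of a bandit that is first used later & order $n^{2/3}$\\
Neither of the above & order $\sqrt n$\\ \hline
\end{tabular}
\end{center}
The rate $n^{2/3}$ arises because the controller must decide how much to save for a bandit that is not yet worth using. This exponent is familiar as a worst case rate in partial monitoring \cite{bartok}, where the hard instances approach a tie as $n$ grows. Here it holds at almost every fixed point of an open set, with all reduced costs bounded away from zero. Two resources and one change of rate are enough.

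The second difference is the form of the constants. In the logarithmic case each alternative parameter must be rejected by a deadline. The information required is $\log n$, $\frac12\log n$ or $\frac13\log n$, according to the rate of the alternative. In the other two cases, for two seasons, the constant is the value of a stochastic program with Gaussian data.

Several of our tools are adapted from earlier work. The reduced cost representation of regret and the use of blocks follow \cite{bkk18}. Information programs appear in \cite{gl}, and with ordered constraints in the work on irreversible allocation \cite{hw,fh}. Reduced information requirements under polynomial regret appear in \cite{sae}. Our policy guesses, checks and recovers as in \cite{ls}, and it steers stocks by biased sampling as in \cite{fj,kk}. Counting basic variables by stage is classical \cite{fourer}, and a related rank condition is used for control with known parameters in \cite{ggy}. The passage from Bayes risk to almost every parameter is Le Cam's \cite{lecam}.

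In the sequel, Theorems \ref{th:poly} and \ref{th:log} give the lower bounds and Theorem \ref{th:ub} gives a policy that matches them. Section \ref{sec:known} treats the known costs of \cite{bkk18}. Section \ref{sec:two} gives all the constants for two seasons, and Section \ref{sec:ex} has explicit examples.

\section{Model Formulation}

There are bandits $0,1,\ldots,k$ and $L$ resources. An activation of bandit $a\ge1$ produces an observed reward and cost vector $(X,C)$ in a known finite set $S_a\subset\R\times[0,\infty)^L$. Outcomes are independent, with an unknown probability vector $\theta_a$ in the open simplex $\Theta_a$ on $S_a$. Bandit $0$ is idling and has the single outcome $(0,0)$. Let $\Theta=\prod_a\Theta_a$. Write $\mu_a$ for the mean reward, $c_a$ and $\Sigma_a$ for the mean and covariance of the cost, and $c$ for the matrix with columns $c_a$. Except in Section \ref{sec:known} we assume:

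\medskip\noindent{\bf (C1)} For each $a\ge1$ the cost vectors in $S_a$ do not lie in an affine hyperplane.

\medskip\noindent
Thus $\Sigma_a$ is positive definite, and $c_a$ can be moved in every direction by changing $\theta_a$.

Every period of season $i\in\{1,\ldots,m\}$ brings a known supply $r^i\in(0,\infty)^L$. We also allow a known amount $\rho^i_a$ to be added to the reward of bandit $a$ in season $i$; our examples have $\rho=0$. The stock $Q(t)$ is the total supply minus the total cost in the first $t$ periods. A policy may randomize and may depend on $n$ and on past outcomes. It is \emph{feasible} if $Q(t)\ge0$ for all $t\le mn$ on every sample path.

Norms are maximum norms, $I$ is the Kullback--Leibler divergence, $\one_a$ is a unit vector and $z^-=\max(-z,0)$. The letters $K$ and $\beta$ denote positive constants that may depend on $\theta$ but not on $n$. We take $n$ large throughout.

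\subsection{Optimal Solution Under Known Parameters}

Replacing outcomes by their means gives the linear program
\begin{equation}\label{lp}
\begin{aligned}
z^*(\theta)=\max\ &\sum_{i,a}(\mu_a+\rho^i_a)x^i_a\\
\text{subject to }\ &\sum_ax^i_a=1,\qquad cx^i+q^i-q^{i-1}=r^i,\qquad i=1,\ldots,m,\\
&x^i\ge0,\quad q^i\ge0,
\end{aligned}
\end{equation}
where $q^0=0$. A basis $b$ is described by the sets
\[
B_i=\{a: x^i_a\text{ is basic}\},\qquad J_i=\{j: q^i_j\text{ is nonbasic}\}.
\]
Put $J_0=\{1,\ldots,L\}$ and $U_i=B_1\cup\cdots\cup B_i$. The basic solution $(x_b(\theta),q_b(\theta))$ is a rational function of the $c_a$ with $a\in U_m$. Let $h^i\in\R$ and $g^i\in\R^L$ be the dual variables of $b$, with $g^{m+1}=0$. The reduced costs of $x^i_a$ and $q^i_j$ are
\[
\phi^i_a=h^i+g^i\cdot c_a-\mu_a-\rho^i_a,\qquad \gamma^i_j=g^i_j-g^{i+1}_j .
\]
Let $\Theta_b$ be the set on which $b$ is a basis whose basic variables and nonbasic reduced costs are all positive. These sets are open and disjoint. Their points are called \emph{regular}; this is the usual nondegeneracy condition. For regular $\theta$ we write $(x,q)=(x(\theta),q(\theta))$ for the unique optimal solution.

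Season $i$ is \emph{balanced} if $|B_i|=|J_i|+1$, and a basis is balanced if all its seasons are. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:lp}
For almost every $(r,\rho)$, almost every $\theta$ is regular. For any $(r,\rho)$ and $\theta\in\Theta_b$ the following hold.

(i) If seasons $1,\ldots,i$ are balanced, then their equations determine their basic variables, and the square matrix with columns $(1,(c_{a,j})_{j\in J_i})$, $a\in B_i$, is invertible.

(ii) If $b$ is not balanced, there are $i<m$ and $(w^s,v^s)\in\R\times\R^L$ for $s>i$, with some $v^s\neq0$ and $v^{m+1}=0$, such that
\[
w^s+v^s\cdot c_a=0\quad(a\in B_s),\qquad v^s_j=v^{s+1}_j\quad(j\notin J_s).
\]

(iii) For each $i$ there is a vector $e^i(\theta)$, continuous in $\theta$ and supported on $B_i$, with $\sum_ae^i_a=0$ and $(ce^i)_j=-1$ for $j\in J_{i-1}\cap J_i$.
\end{lemma}

We define the \emph{type} of $\theta\in\Theta_b$ by
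\[
\alpha(\theta)=\begin{cases}
0&\text{if $b$ is balanced},\\
2/3&\text{if, for some $i$, the function $x^i_b(\cdot)$ depends on some $\theta_a$ with $a\notin U_i$},\\
1/2&\text{otherwise}.
\end{cases}
\]
The first two cases exclude each other by Lemma \ref{lem:lp}(i). When $m=1$ every basis is balanced.

\section{Optimal Policies Under Unknown Parameters}

\subsection{The Regret Function}

The regret $R_\pi(\theta,n)$ of a policy $\pi$ is $nz^*(\theta)$ minus its expected total reward. Let $T^i_a$ be the number of activations of $a$ in season $i$, let $Q^i=Q(in)$, and let $Z^i$ be the cost incurred in season $i$ minus $cT^i$. On every path,
\begin{equation}\label{path}
\sum_aT^i_a=n,\qquad cT^i+Q^i-Q^{i-1}=nr^i-Z^i .
\end{equation}
Each $Z^i$ is a sum of $n$ bounded martingale differences, so $E\|Z\|=O(\sqrt n)$. For regular $\theta$ put
\[
\Lambda=\sum_i\bigl(\phi^i\cdot T^i+\gamma^i\cdot Q^i\bigr).
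\]

\begin{lemma}\label{lem:reg}
For $\theta\in\Theta_b$ and any policy, $R_\pi(\theta,n)=E_\theta\Lambda$. If the policy is feasible, then $\Lambda\ge0$ and $\|T-nx\|\le K(\Lambda+\|Z\|)$, with $K$ uniform on compact subsets of $\Theta_b$.
\end{lemma}

\begin{proof}
Multiply (\ref{path}) by $h^i$ and $g^i$ and add. This gives $\sum_{i,a}(\mu_a+\rho^i_a)T^i_a=nz^*-\Lambda-\sum_ig^i\cdot Z^i$, and we take expectations. For a feasible policy the nonbasic components of $(T,Q)$ lie in $[0,K\Lambda]$. Solving (\ref{path}) for the basic components gives the bound.
\end{proof}

\subsection{Lower Bounds for the Regret}

\begin{theorem}\label{th:poly}
Every feasible policy $\pi$ satisfies

(i) $\liminf_n R_\pi(\theta,n)/\sqrt n>0$ for every regular $\theta$ with $\alpha(\theta)>0$;

(ii) $\limsup_n R_\pi(\theta,n)/n^{2/3}>0$ for almost every regular $\theta$ with $\alpha(\theta)=2/3$.
\end{theorem}

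\begin{proof}
(i) Take the multipliers of Lemma \ref{lem:lp}(ii) and put $V=\sum_{s>i}v^s\cdot Z^s$. Applying them to (\ref{path}) cancels all basic components of the seasons after $i$. Hence $|V-V_0|\le K\Lambda$ for a variable $V_0$ determined by the first $i$ seasons. Given those seasons $V$ has mean zero, so $E|V_0|\le E|V-V_0|$. It follows that $E|V|\le2KR_\pi$.

Let $s$ be the last season with $v^s\ne0$. Any $j$ with $v^s_j\ne0$ lies in $J_s$, so $(cx^s)_j\ge r^s_j>0$ and $B_s$ contains some $a\ge1$. If $R_\pi\le\sqrt n$, then Lemma \ref{lem:reg} gives $ET^s_a\ge nx^s_a/2$, and (C1) gives $EV^2\ge\beta n$. Also $EV^4\le Kn^2$ by Azuma's inequality. By H\"older's inequality, $E|V|\ge(EV^2)^{3/2}(EV^4)^{-1/2}\ge\beta\sqrt n$.

(ii) Fix a basis of type $2/3$. There are $i$, $a\notin U_i$ and a direction $f$ changing only $\theta_a$ such that the derivative of $x^i_b$ along $f$ is a nonzero rational function. Up to a null set, $\Theta_b$ is covered by countably many closed balls in $\Theta_b$ on which this derivative does not vanish. Fix one ball. For $\theta$ in it put $\theta'=\theta+n^{-1/3}f$. Uniformly in $\theta$,
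\[
n\|x^i(\theta')-x^i(\theta)\|\ge2\beta n^{2/3}.
\]

Suppose the regret is at most $\epsilon n^{2/3}$ at both points. By Lemma \ref{lem:reg} and Markov's inequality, the event $\|T^i-nx^i(\theta)\|<\beta n^{2/3}$ has probability at least $1-K\epsilon-o(1)$ under $\theta$ and at most $K\epsilon+o(1)$ under $\theta'$. But $a$ is nonbasic through season $i$. So the divergence between the two laws of the first $i$ seasons is
\[
I(\theta_a,\theta'_a)\sum_{s\le i}E_\theta T^s_a\le Kn^{-2/3}R_\pi(\theta,n)\le K\epsilon .
\]
For a small fixed $\epsilon$ this contradicts Pinsker's inequality.

Let $A_N$ be the set of points of the ball with regret at most $\epsilon n^{2/3}$ for all $n\ge N$. We have shown that $A_N$ is disjoint from $A_N+n^{-1/3}f$ for large $n$. Translation is continuous in $L^1$, so every $A_N$ is a null set.
\end{proof}

Thus the uniformly fast policies of \cite{bkk18} need not exist. In their place, call a feasible policy \emph{rate optimal} if $R_\pi(\theta,n)=O(n^{\alpha(\theta)+\epsilon})$ for all regular $\theta$ and all $\epsilon>0$.

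For $\theta$ of type $0$, the alternatives that must be rejected by season $i$ are
\[
\Delta_i(\theta)=\{\theta'\text{ regular}:\ \theta'_a=\theta_a\text{ for }a\in U_i,\ \ x^s(\theta')\ne x^s(\theta)\text{ for some }s\le i\}.
\]
Define
\begin{equation}\label{M}
\begin{aligned}
M(\theta)=\inf_{y\ge0}\ &\sum_i\sum_{a\notin U_i}\phi^i_a\,y^i_a\\
\text{subject to }\ &\sum_{a\notin U_i}\Bigl(\sum_{s\le i}y^s_a\Bigr)I(\theta_a,\theta'_a)\ge1-\alpha(\theta')\quad\text{for all $i$ and }\theta'\in\Delta_i(\theta).
\end{aligned}
\end{equation}
By Lemma \ref{lem:lp}(i), $\Delta_i(\theta)$ avoids the neighborhood $\Theta_b$ of $\theta$. Hence any large $y$ is feasible and $M(\theta)<\infty$.

\begin{theorem}\label{th:log}
If $\pi$ is rate optimal and $\alpha(\theta)=0$, then $\liminf_nR_\pi(\theta,n)/\log n\ge M(\theta)$.
\end{theorem}

\begin{proof}
We may assume the lower limit is finite. Pass to a subsequence that attains it and on which $E_\theta T^i_a/\log n\to y^i_a$ for all $a\notin U_i$. By Lemma \ref{lem:reg} it suffices to show that $y$ is feasible in (\ref{M}).

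Fix $\theta'\in\Delta_i(\theta)$ and $s\le i$ with $2\delta=\|x^s(\theta')-x^s(\theta)\|>0$. Let $A$ be the event $\|T^s-nx^s(\theta)\|\le\delta n$. Lemma \ref{lem:reg} and the inequalities of Markov and Azuma give $P_\theta(A)\to1$ and $P_{\theta'}(A)=O(n^{\alpha(\theta')-1+\epsilon})$. The data processing inequality for the first $i$ seasons, as in \cite{gms}, gives
\[
\sum_{a\notin U_i}\sum_{s\le i}E_\theta T^s_a\,I(\theta_a,\theta'_a)\ge P_\theta(A)\log\frac1{P_{\theta'}(A)}-\log2 .
\]
Divide by $\log n$, and let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Blocks and Block Based Policies}

We construct policies that may run a small \emph{deficit} $D=\max_{t,j}Q_j(t)^-$, and then make them feasible by waiting.

\begin{lemma}\label{lem:wait}
For any policy $\pi$ there is a feasible policy whose regret at every $\theta$ is at most $R_\pi(\theta,n)+K(1+E_\theta D)$.
\end{lemma}

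\begin{proof}
Let $\bar c$ bound all costs and let $\underline r=\min_{i,j}r^i_j$. Perform the activations of $\pi$ in order, but before each one idle until every stock is at least $\bar c$. After $t$ activations of $\pi$ and $w$ inserted periods, each true stock is at least $Q_j(t)+w\underline r$. So at most $w=1+(\bar c+D)/\underline r$ periods are inserted. At most $w$ activations are lost, and at most $mw$ move to another season.
\end{proof}

We use the quantities
\[
\kappa=1/\log\log n,\qquad n_0=\lceil\sqrt{\log n}\rceil,\qquad n_1=\lceil\log^2n\rceil,\qquad n_2=\lceil\log^3n\rceil .
\]
Let $\hat\theta_{a,u}$ be the empirical distribution of the first $u$ outcomes of $a$. The \emph{current estimate} $\hat\theta$ uses all outcomes so far, and $\hat c=c(\hat\theta)$. If a prescription below is undefined or is not a probability vector, the policy idles.

\medskip\noindent{\bf Steering block.} This block fills the last $N$ periods of a balanced season $i$. Count time $u$ from its start, freeze $\hat c$ there, and put
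\[
H_j(u)=Q_j(u)-(1-u/N)Q_j(0).
\]
In period $u+1$ draw the bandit from the vector $p$ that is supported on $B_i$, sums to one, and satisfies, for $j\in J_i$,
\[
r^i_j-(\hat cp)_j=-\frac{Q_j(0)}N+\begin{cases}3\kappa&\text{if }H_j(u)<\kappa(N-u),\\-3\kappa&\text{otherwise.}\end{cases}
\]
The block builds a reserve and spends it by the end of the season, using only basic bandits. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:steer}
Let $\theta$ be regular with seasons $1,\ldots,i$ balanced. Suppose a steering block uses the true $B_i,J_i$ and starts with $N=n-O(n_2)$, $Q(0)/n=q^{i-1}+O(\kappa)$ and $\|\hat\theta_a-\theta_a\|\le\kappa^2$ for $a\in B_i$. Then $p=x^i+O(\kappa)$ in every period. Given the past, $Q(N)/n=q^i+O(\kappa)$ with probability $1-o(1/n)$, and there is a variable $Y$ with mean $O(\kappa^{-3})$ such that
\[
Q_j(u)^-\le Q_j(0)^-+Y\ \text{ for all }j,u,\qquad |Q_j(N)|\le Y\ \text{ for }j\in J_i .
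\]
\end{lemma}

\subsection{An Asymptotically Optimal Block Policy}

Call $\theta'$ \emph{$\kappa$-regular} if all points of $\Theta$ within $\kappa$ of it lie in one set $\Theta_{b'}$. Suppose a pilot estimate $\theta^0$ lies in $\Theta_b$ for a balanced $b$. A \emph{design} is an array of integers
\[
n_0=N^0_a\le N^1_a\le\cdots\le N^m_a\le n_1,\qquad N^i_a=n_1\text{ for }a\in U_i,
\]
such that
\begin{equation}\label{design}
\sum_aN^i_a\,I(\tilde\theta_a,\theta'_a)\ge(1+\kappa)(1-\alpha(\theta'))\log n .
\end{equation}
This is required for every $i$, every array of distributions $\tilde\theta$ within $2\kappa^2$ of $\theta^0$, and every $\kappa$-regular $\theta'$ whose basis differs from $b$ in one of the seasons $1,\ldots,i$. The \emph{price} of a design is $\sum_i\sum_{a\notin U_i}\phi^i_a(\theta^0)(N^i_a-N^{i-1}_a)$.

\medskip\noindent\fbox{\begin{minipage}{0.96\linewidth}
{\bf POLICY $\pi^0$.} Apply the waiting rule of Lemma \ref{lem:wait} to the following policy.

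\smallskip
{\bf Step 1.} Activate each bandit $n_0$ times and let $\theta^0$ be the estimate. If $\theta^0\in\Theta_b$ for a balanced $b$ and a design exists, choose a design of least price. Otherwise go to Step 3.

\smallskip
{\bf Step 2.} In season $i=1,\ldots,m$:

(a) For $n_2$ periods draw from $x^i_b(\theta^0)+\kappa e^i(\theta^0)$.

(b) Activate each bandit $a$ another $N^i_a-N^{i-1}_a$ times.

(c) Check that $\|\hat\theta_{a,N^i_a}-\theta^0_a\|\le2\kappa^2$ for all $a$. If so, finish the season with a steering block. If not, go to Step 3 for the rest of the horizon.

\smallskip
{\bf Step 3.} Activate each bandit $n_1$ times, and reset $b$ to the basis with $\hat\theta\in\Theta_b$.

If its type is $0$, use steering blocks in this and all later seasons.

If its type is $1/2$, draw in each remaining period of each season $i$ from $x^i_b(\hat\theta)$, using the current estimate.

If its type is $2/3$, activate each bandit $\lceil n^{2/3}\rceil$ times and then continue as for type $1/2$.
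\end{minipage}}

\medskip
Regard the outcomes of each bandit as drawn in advance. For $l=0,1$ let $\mathcal E_l$ be the event that $\|\hat\theta_{a,u}-\theta_a\|\le\kappa^2$ for all $a$ and all $u\ge n_l$. Hoeffding's inequality gives $P(\mathcal E_l^c)\le K\kappa^{-4}\exp(-2n_l\kappa^4)$. Therefore
\begin{equation}\label{good}
P(\mathcal E_0^c)=o(1/n_2),\qquad P(\mathcal E_1^c)=o(1/n).
\end{equation}
A \emph{false pass} occurs if the check succeeds in season $i$ although the guessed basis differs from the true one in one of the seasons $1,\ldots,i$.

\begin{lemma}\label{lem:design}
Let $\theta$ be regular.

(i) A false pass has probability $o(n^{\alpha(\theta)-1})$.

(ii) If $\alpha(\theta)=0$, then on $\mathcal E_0$ the guess is correct, there is a design of price at most $(M(\theta)+o(1))\log n$, and all checks succeed.
\end{lemma}

\begin{proof}
(i) For large $n$ the point $\theta$ is $\kappa$-regular. So a false pass implies (\ref{design}) with $\tilde\theta_a=\hat\theta_{a,N^i_a}$ and $\theta'=\theta$. For given sample sizes $N_a$, given empirical distributions $\tilde\theta_a$ occur with probability at most $\exp(-\sum_aN_aI(\tilde\theta_a,\theta_a))$. There are at most $(n_1+1)^{\sum_a|S_a|}$ choices of both. The probability is therefore at most $(\log n)^Kn^{-(1+\kappa)(1-\alpha(\theta))}=o(n^{\alpha(\theta)-1})$.

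(ii) Only the claim about the price needs proof. Fix $y$ feasible in (\ref{M}) and $\epsilon>0$. For $a\notin U_i$ set $N^i_a=n_0+\lceil(1+\epsilon)\log n\sum_{s\le i}y^s_a\rceil$. Take $i,\tilde\theta,\theta'$ as in (\ref{design}), so that $\|\tilde\theta-\theta\|\le3\kappa^2$.

If $\|\theta'_a-\theta_a\|>\kappa/2$ for some $a\in U_i$, then by Pinsker's inequality the left side of (\ref{design}) is at least $n_1\kappa^2/8>2\log n$.

Otherwise replace $\theta'_a$ by $\theta_a$ for $a\in U_i$. The new point $\theta''$ has the same basis as $\theta'$. Its plan differs from that of $\theta$ by season $i$, since equal plans would give equal stocks and hence equal sets $B_s,J_s$ for $s\le i$. Thus $\theta''\in\Delta_i(\theta)$. Now $\tilde\theta_a\ge(1-o(1))\theta_a$ coordinatewise, and entropy is continuous. Hence, uniformly in $\theta'_a$,
\[
I(\tilde\theta_a,\theta'_a)\ge(1-o(1))I(\theta_a,\theta'_a)-o(1).
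\]
The constraint of (\ref{M}) at $\theta''$ now implies (\ref{design}). Finally, $\phi(\theta^0)\to\phi(\theta)$, and $y$ and $\epsilon$ were arbitrary.
\end{proof}

We now prove the main upper bound.

\begin{theorem}\label{th:ub}
The policy $\pi^0$ is feasible, and for every regular $\theta$,
\[
\lim_{n\to\infty}\frac{R_{\pi^0}(\theta,n)}{\log n}=M(\theta)\ \text{ if }\alpha(\theta)=0,\qquad
R_{\pi^0}(\theta,n)=O(n^{\alpha(\theta)})\ \text{ if }\alpha(\theta)>0 .
\]
\end{theorem}

\begin{proof}
Write $\alpha=\alpha(\theta)$. By Lemmas \ref{lem:reg} and \ref{lem:wait}, it suffices for the upper bounds to estimate the mean of
\[
\Gamma=\sum_i\phi^i\cdot T^i+\sum_{i,j}\gamma^i_j|Q^i_j|+K(1+D)
\]
for the policy without waiting. Always $\Gamma=O(n)$.

By an \emph{accident} we mean a false pass, an observed estimate from at least $n_1$ outcomes with error above $\kappa^2$, or the exceptional event of Lemma \ref{lem:steer}. Until the first accident, Step 3 finds the true basis, and by induction over seasons every steering block meets the hypotheses of Lemma \ref{lem:steer}. So accidents have probability $o(n^{\alpha-1})$ and contribute $o(n^\alpha)$ to $E\Gamma$. We now consider paths without accidents. Let $Y$ be the sum of the variables of Lemma \ref{lem:steer} over the blocks begun before any accident. Then $EY=O(\kappa^{-3})=o(\log n)$.

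\emph{Case $\alpha=0$.} All but $O(n_2)$ periods lie in steering blocks, so $\Gamma\le K(n_2+Y)$. By (\ref{good}), the event $\mathcal E_0^c$ contributes $o(\log n)$.

On $\mathcal E_0$, nonbasic bandits are used only in Steps 1 and 2(b). Lemma \ref{lem:design} gives $\sum_i\phi^i\cdot T^i\le(M(\theta)+o(1))\log n$, and the stock term of $\Gamma$ is at most $KY$. It remains to bound the growth of the deficit in Steps 2(a) and 2(b). A stock $j\notin J_{i-1}$ is of order $n$ there. A stock $j\in J_{i-1}$ has drift $\kappa+O(\kappa^2)$ in 2(a) if $j\in J_i$, and drift $q^i_j+O(\kappa)$ otherwise. By (\ref{azuma}) in the appendix, its gain after $u$ periods is at least $\kappa u/4-Y'$, where $EY'=O(\kappa^{-3})$. Step 2(b) then uses only $O(n_1)=o(\kappa n_2)$. So the deficit contributes $O(n_0+\kappa^{-3})=o(\log n)$.

\emph{Case $\alpha>0$.} A balanced guess is wrong in some season, so Step 3 is reached, say in season $i_0$. The earlier seasons are balanced. Their nonbasic counts, nonbasic stocks and deficits are $O(n_2+Y)$. By Lemma \ref{lem:lp}(i) and (\ref{path}),
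\[
\|Q^{i_0-1}-nq^{i_0-1}\|\le K(n_2+Y+\|Z\|).
\]
Apart from $O(n^\alpha)$ periods, the policy then draws from vectors $p_t=x^i_b(\hat\theta)$ supported on $B_i$. Compare $Q(t)$ with the linear interpolation of the nonnegative vectors $nq^i$, and apply Doob's inequality to the martingale part. This gives
\[
E\Gamma\le Kn^\alpha+K\sum_tE\bigl[\|p_t-x^{i}\|;\text{ no accident}\bigr],
\]
where $i$ is the season of $t$. Sample means form a reversed martingale, so
\[
E\sup_{u\ge N}\|\hat\theta_{a,u}-\theta_a\|\le K/\sqrt N .
\]
If $\alpha=2/3$, every term of the sum is therefore $O(n^{-1/3})$.

If $\alpha=1/2$, then $\|p_t-x^i\|\le K\sum_{a\in U_i}\|\hat\theta_a-\theta_a\|$ by the definition of the type. Until an accident, each $a\in B_s$ is drawn with conditional probability at least $x^s_a/2$ in all but $O(n_2)$ periods of season $s$. So at the $u$th draw from $p_t$ in season $i$, each $a\in U_i$ has at least $\beta u$ outcomes, except with probability $Ke^{-\beta u}$. That term is $O(u^{-1/2})$, and the sum is $O(\sqrt n)$.

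Hence $\pi^0$ is rate optimal, and Theorem \ref{th:log} turns the bound for type $0$ into a limit.
\end{proof}

\noindent{\bf Remark 1} If $\theta$ is known, drawing from $x^i$ and waiting gives regret $O(\sqrt n)$. For type $0$, steering gives $o(\log n)$. So our results for types $0$ and $2/3$ also hold against the best feasible policy that knows $\theta$, and they measure the cost of learning alone. Theorem \ref{th:poly}(i) applies even when $\theta$ is known.

\section{Applications}

\subsection{Known Costs}\label{sec:known}

Replace (C1) by the assumption of \cite{bkk18} that each bandit has a single, known cost vector. Then $x_b$ does not depend on $\theta$. In this subsection set $\alpha(\theta)=0$ for \emph{all} regular $\theta$, balanced or not, both in (\ref{M}) and in the definition of rate optimality.

\begin{theorem}\label{th:known}
With known costs, every rate optimal policy has $\liminf_nR_\pi(\theta,n)/\log n\ge M(\theta)$ at every regular $\theta$. One feasible policy has limit $M(\theta)$ at every regular $\theta$.
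\end{theorem}

\begin{proof}
The proof of Theorem \ref{th:log} used neither (C1) nor balance. For the upper bound, change $\pi^0$ as follows. Accept any basis in Step 1. In (\ref{design}) and in the definition of a false pass, compare the plans $x^1,\ldots,x^i$ instead of the bases. Lemma \ref{lem:design} holds with the same proof.

Let $T^*=nx_b+O(n_1)$ solve (\ref{path}) with $Z=0$, with nonbasic stocks zero, and with the nonbasic counts prescribed by Steps 1 and 2(b). Replace the steering block of Step 2 by evenly spread activations that bring the season's counts to $T^{*i}$, up to rounding. In Step 3 spread activations evenly in the proportions $x^i_b$.

On $\mathcal E_1$ and without a false pass, the counts always stay within $O(n_2)$ of the optimal plan, so $\Gamma=O(n_2)$. Thus $\mathcal E_0^c$ contributes $o(1)$. On $\mathcal E_0$ the nonbasic stocks are $O(1)$. After Step 2(b) each stock follows a straight line to a nonnegative value, up to $O(1)$. The earlier deficit and the nonbasic activations are bounded as in Theorem \ref{th:ub}.
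\end{proof}

Suppose $m=1$ and all basic feasible solutions are nondegenerate. Every alternative raises some nonbasic mean above $\mu_a+\phi_a$, and raising one mean slightly above this level gives an alternative. So (\ref{M}) reduces to the constant of \cite{bkk18}, namely
\[
\sum_{a\notin B_1}\frac{\phi_a}{\inf\{I(\theta_a,\theta'_a):\mu_a(\theta'_a)>\mu_a+\phi_a\}} .
\]

\subsection{Unknown Costs and a Single Change of Supply}\label{sec:two}

Assume (C1), let $m=2$, and let $\theta$ be regular and unbalanced. The bandits $a\ge1$ first used in the second season form the set $\cN=B_2\setminus(B_1\cup\{0\})$. The type is $2/3$ exactly when $\cN\ne\emptyset$ (Lemma \ref{lem:psi}).

The least loss in the second season from an unplanned change $v$ in the stocks is
\[
\Psi_\theta(v)=\min\Bigl\{\phi^2\cdot\xi+\gamma^2\cdot\eta:\ \sum_a\xi_a=0,\ c\xi+\eta=v,\ \xi_a\ge0\ (a\notin B_2),\ \eta_j\ge0\ (j\in J_2)\Bigr\}.
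\]
The admissible deviations from the plan of the first season form the cone
\[
\cD_\theta=\Bigl\{d:\ \sum_ad_a=0,\ d_a\ge0\ (a\notin B_1),\ (cd)_j\le0\ (j\in J_1)\Bigr\}.
\]
Let $G_d$ be a centered normal vector with covariance
\[
\sum_{a\in\cN}\frac{(x^2_a)^2}{d_a}\,\Sigma_a\ \text{ for type }2/3,\qquad
\sum_{a\in B_2\setminus\{0\}}\Bigl(x^2_a+\frac{(x^2_a)^2}{x^1_a}\Bigr)\Sigma_a\ \text{ for type }1/2 .
\]
It represents the error in predicting the cost of the second season. For these two types define
\begin{equation}\label{M2}
M(\theta)=\min_{d\in\cD_\theta}F_\theta(d),\qquad F_\theta(d)=\phi^1\cdot d-\gamma^1\cdot cd+E\Psi_\theta(G_d-cd),
\end{equation}
with $F_\theta(d)=\infty$ if $d_a=0$ for some $a\in\cN$.

\begin{theorem}\label{th:two}
Let $m=2$. For $\alpha(\theta)>0$ we have $0<M(\theta)<\infty$, and every feasible policy satisfies
\[
\limsup_{n\to\infty}R_\pi(\theta,n)/n^{\alpha(\theta)}\ge M(\theta)
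\]
at almost every such $\theta$. There is one feasible policy whose regret at every regular $\theta$ is $(M(\theta)+o(1))\log n$ if $\alpha(\theta)=0$, and is at most $(M(\theta)+o(1))n^{\alpha(\theta)}$ otherwise.
\end{theorem}

The proof is given in the appendix.

\subsection{Examples with Two Resources}\label{sec:ex}

Let $m=L=2$, $\rho=0$ and $S_a=\{0,10\}\times\{0,5\}^2$. Take $r^1=(1,2)$, $r^2=(5,1)$ and
\[
(\mu_1,c_1)=(3,(2,1)),\qquad(\mu_2,c_2)=(5,(2,3)),\qquad(\mu_3,c_3)=(5,(4,2)).
\]
The optimal solution is $x^1=(\frac12,\frac14,\frac14,0)$, $x^2=\one_3$, $q^1=(0,1)$, $q^2=(1,0)$. The duals are $h^1=0$, $g^1=(1,1)$, $h^2=3$, $g^2=(0,1)$. They give $\phi^1=(0,0,0,1)$, $\phi^2=(3,1,1,0)$ and $\gamma^1_1=\gamma^2_2=1$. So the parameter is regular and unbalanced with $\cN=\{3\}$, and all nearby parameters have type $2/3$.

Here $\Psi_\theta(v)=|v_2|$. Let $\sigma^2$ be the variance of the second cost of bandit $3$. For any $d_3$ we can choose $d_0,d_1,d_2$ so that $cd=0$, and this is optimal. Hence
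\[
M(\theta)=\min_{d_3>0}\Bigl(d_3+\sigma\sqrt{\frac2{\pi d_3}}\Bigr)=3\Bigl(\frac{\sigma^2}{2\pi}\Bigr)^{1/3}.
\]

For the other types, take $(\mu_1,c_1)=(3,(2,1))$, $(\mu_2,c_2)=(8,(4,4))$ and $r^1=(\frac32,\frac94)$. If $r^2=(5,3)$, then $x^1=(\frac12,\frac14,\frac14)$ and $x^2=\one_2$, with prices $g^1=(1,1)$, $g^2=(0,1)$, and the type is $1/2$. If $r^2=(5,5)$, then $x^1=(\frac58,0,\frac38)$ and $x^2=\one_2$, with prices $g^1=(2,0)$, $g^2=0$, and the type is $0$.

\section{Conclusions}

Under a changing supply, the optimal regret depends on how the optimal basis is distributed over the seasons. Balanced seasons correct their own errors, and the regret is logarithmic. Otherwise an early decision must anticipate later costs. This loses order $\sqrt n$, or order $n^{2/3}$ when those costs can be sampled in advance only at a loss.

Our results concern regular parameters and a known horizon, and we make no claim of computational efficiency. For three or more seasons we have found the two polynomial rates but not their constants. In that case the amount of sampling in a middle season can depend on errors already made.

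\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:lp}]
Fix $\theta$ and a basis. A basic variable equals $\sum_i(w^i+v^i\cdot r^i)$, where $(w,v)$ is a row of the inverse basis matrix. If $v=0$, then each $w^i$ is $0$ or $1$ and one of them is $1$, because every $B_i$ is nonempty. So the variable is a nonzero affine function of $r$. A nonbasic reduced cost is a nonconstant affine function of $\rho$, because $x$ determines $q$ and so every pivot direction changes $x$. The LP is feasible and bounded, so it has an optimal basis. The first claim follows from Fubini's theorem.

The equations of seasons $1,\ldots,i$ involve only variables of those seasons. Season $s$ has $L+1$ equations and $|B_s|+L-|J_s|$ basic variables. Under the hypothesis of (i), the first $i$ diagonal blocks of the basis matrix are square and hence invertible. Deleting the unit columns of the basic stocks, and their rows, gives (i).

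In general, independence of the rows gives $\sum_{s\le i}(|B_s|-|J_s|-1)\ge0$, with equality for $i=m$. If $b$ is unbalanced, the inequality is strict for some $i<m$. The later seasons then have more equations than basic variables, so a nonzero combination $(w,v)$ of these equations vanishes on their basic columns. If $v=0$ then $w=0$. This proves (ii).

For (iii), consider in season $i$ the equation $\sum_ax^i_a=1$ and the equations of the resources in $J_{i-1}\cap J_i$. Their only basic variables are the $x^i_a$, so they are independent on $B_i$. Let $e^i$ be the solution of least Euclidean norm.
\end{proof}

We use the following bound. Let $\zeta(0)=0,\zeta(1),\ldots,\zeta(N)$ be a martingale with bounded increments, and let $0<\lambda<1$. Then
\begin{equation}\label{azuma}
E\max_{u\le N}\max\bigl\{\|\zeta(u)\|-\lambda u,\ \|\zeta(N)-\zeta(u)\|-\lambda(N-u)\bigr\}\le K\lambda^{-3}.
\end{equation}
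Indeed, by Azuma's inequality a sum of $u$ consecutive increments exceeds $\lambda u+z$ in norm with probability at most $K\exp(-\beta\lambda^2u-\beta\lambda z)$. Sum over $u$ and integrate over $z\ge0$.

\begin{proof}[Proof of Lemma \ref{lem:steer}]
The equations for $p$ are an $O(\kappa)$ perturbation of those for $x^i$. By Lemma \ref{lem:lp}(i), $p=x^i+O(\kappa)$, so $p$ is a probability vector. Let $\zeta$ be the martingale part of $Q$. Then
\begin{equation}\label{drift}
Q(u)=(1-u/n)Q(0)+u\,(q^i+O(\kappa))+\zeta(u).
\end{equation}
This gives the claim on $Q(N)/n$ unless $\|\zeta(N)\|>\kappa n$, which has probability $o(1/n)$. Let $Y_0$ be the maximum in (\ref{azuma}) with $\lambda=\kappa/2$, and put $Y=1+2Y_0$. For $j\notin J_i$ we have $q^i_j>0$, so (\ref{drift}) gives $Q_j(u)\ge-Q_j(0)^--Y_0$.

Fix $j\in J_i$. Call a time $w$ \emph{low} if $H_j(w)<\kappa(N-w)$, and \emph{high} otherwise. The drift of $H_j$ lies in $[2\kappa,4\kappa]$ at low times and in $[-4\kappa,-2\kappa]$ at high times. If no time up to $u$ is high, then $H_j(u)\ge2\kappa u+\zeta_j(u)\ge-Y_0$. Otherwise let $w\le u$ be the last high time. Then
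\[
H_j(u)\ge\kappa(N-w)-4\kappa-|\zeta_j(N)-\zeta_j(w)|-|\zeta_j(N)-\zeta_j(u)|\ge-Y .
\]
This bounds the deficit, and it bounds $Q_j(N)=H_j(N)$ from below. Finally let $w$ be the last low time, which exists because time $0$ is low. If $w=N$, then $H_j(N)<0$. Otherwise
\[
H_j(N)\le\kappa(N-w)+4\kappa-2\kappa(N-w-1)+|\zeta_j(N)-\zeta_j(w)|\le Y.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:psi}
Let $m=2$ and let $b$ be unbalanced. On $\Theta_b$ the following hold, with locally uniform constants.

(i) The type is $2/3$ if and only if $\cN\ne\emptyset$.

(ii) $\Psi_\theta(v)$ is finite and jointly continuous. It is convex, positively homogeneous and Lipschitz in $v$, and its minimizers are $O(\|v\|)$.

(iii) The minimum in (\ref{M2}) is attained, positive, finite and upper semicontinuous in $\theta$. Minimizers satisfy $\|d\|\le K$ and $d_a\ge\beta$ for $a\in\cN$.
\end{lemma}

\begin{proof}
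Let $(w,v^*)$ be the multiplier of season 2 from Lemma \ref{lem:lp}(ii), scaled so that $\|v^*\|=1$.

(i) If $\cN=\emptyset$, the basic solution involves no unknown cost outside $B_1$. If $a\in\cN$ and $x^1_b$ did not depend on $c_a$, then neither would $q^1_b$. Differentiate the equations of season 2 in a direction $\dot c_a$ and apply $(w,v^*)$. This gives $x^2_a\,v^*\cdot\dot c_a=0$, which fails for $\dot c_a=v^*$.

(ii) The choice $\xi=K\|v\|(\one_0-x^2)$ is feasible, because $(cx^2)_j>0$ for $j\in J_2$. So $0\le\Psi_\theta(v)\le K\|v\|$. This bounds the nonbasic components of a minimizer. It also bounds the basic ones, whose columns are independent. By duality, $\Psi_\theta(v)$ is the maximum of $g\cdot v$ over the set
\[
h+g\cdot c_a\le\phi^2_a,\quad g_j\le\gamma^2_j,\quad\text{with equality for }a\in B_2\text{ and }j\notin J_2 .
\]
This polytope is locally uniformly bounded, its equalities are independent, and $0$ satisfies the remaining inequalities strictly. Hence it varies continuously with $\theta$, which gives (ii).

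(iii) The polytope contains $\pm\beta(w,v^*)$. So on $\cD_\theta$ we have $F_\theta(d)\ge\beta E|v^*\cdot G_d|$. This is positive, and it is at least $\beta/\sqrt{d_a}$ for $a\in\cN$. By Jensen's inequality,
\[
F_\theta(d)\ge\phi^1\cdot d-\gamma^1\cdot cd+\Psi_\theta(-cd)\ge\beta\|d\| .
\]
The last step holds because $(d,-cd,\xi,\eta)$, with $(\xi,\eta)$ a minimizer, solves the homogeneous equations of (\ref{lp}) and so is bounded by its nonbasic components. Next, $(cx^1)_j>0$ for $j\in J_1$, so for large $K$ the vector
\begin{equation}\label{f}
f=\sum_{a\in\cN}(\one_a-x^1)+K(\one_0-x^1)
\end{equation}
lies in $\cD_\theta$ and has $F_\theta(f)<\infty$. Finally, if $d\in\cD_\theta$ and $\epsilon>0$, then $d+\epsilon(\one_0-x^1)\in\cD_{\theta'}$ for all $\theta'$ near $\theta$. Together with the continuity of $F$, these facts give (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}, lower bound]
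Fix an unbalanced basis $b$ and put $\psi=n^\alpha$. If the claim fails, there are $\epsilon>0$ and a compact $A\subset\Theta_b$ of positive measure on which $R_\pi\le(M-\epsilon)\psi$ for all large $n$.

Fix $\delta>0$ and draw $\theta$ uniformly from $\Theta$. Let $\cG$ consist of the history of season 1 and of $\lceil\delta\psi\rceil$ extra outcomes of each bandit, hidden from the policy. Let $\hat\theta$ be the estimate from these $\tau_a=T^1_a+\lceil\delta\psi\rceil$ outcomes. Put $(\hat x,\hat q)=(x_b,q_b)(\hat\theta)$, with any value where this is undefined, and
\[
d_n=(T^1-n\hat x^1)/\psi,\qquad W_{n,a}=\sqrt{\tau_a}\,(\hat c_a-c_a).
\]
Read the outcomes of season 2 from separate independent sequences. Let $\tilde Z$ be the sum over $a$ of the first $\lfloor nx^2_a\rfloor$ centered costs in them, with $\tilde Z=0$ if $\theta\notin\Theta_b$.

Whatever the policy, given $\cG$ the $\theta_a$ are independent Dirichlet vectors. Since $\tau_a\to\infty$, we have $\hat\theta\to\theta$ in probability. By the normal limit of the Dirichlet law, the conditional law of $W_n$ approaches the product of the laws $N(0,\Sigma_a(\hat\theta))$. The pair $(\hat\theta,d_n)$ is $\cG$-measurable, and $\tilde Z$ is independent of $\cG$ given $\theta$. Regard $d_n$ as a point of the one-point compactification. Along a subsequence,
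\[
(\theta,d_n,W_n,\tilde Z/\sqrt n)\Rightarrow(\theta,d,W,Z_\infty).
\]
Given $(\theta,d)$ with $\theta\in\Theta_b$, the vectors $W_a$ and $Z_\infty$ are independent and centered normal, with covariances $\Sigma_a$ and $\sum_ax^2_a\Sigma_a$. The law of $\theta$ does not depend on $n$. Approximating the indicator of $A$ in $L^1$ by continuous functions therefore shows that the convergence persists given $\theta\in A$. We condition on this event from now on.

Lemma \ref{lem:reg} gives $T=nx+O_P(\psi)$. Thus $\tau_a/n\to x^1_a$ for $a\in B_1$, while $\tau_a/\psi=d_{n,a}+\delta+o(1)$ for $a\in\cN$. Hence $n(\hat c_a-c_a)=O_P(\psi)$ for $a\in U_2$, and $d_n$ is tight. Kolmogorov's inequality gives $Z^2=\tilde Z+o_P(\sqrt n)$. The cost of season 1 is $\hat cT^1+o_P(\psi)$, the error coming only from the extra outcomes. So
\[
Q^1=n\hat q^1-\psi\,cd_n+o_P(\psi).
\]
Since $T^1\ge0$ and $Q^1\ge0$, the limit $d$ lies in $\cD_\theta$.

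By (\ref{path}), the pair $\xi=T^2-n\hat x^2$, $\eta=Q^2-n\hat q^2$ is feasible for $\Psi_\theta$ at $v=Q^1-n\hat q^1+n(\hat c-c)\hat x^2-Z^2$. Therefore
\[
\frac\Lambda\psi\ge\phi^1\cdot d_n-\gamma^1\cdot cd_n+\Psi_\theta\Bigl(\frac{n(\hat c-c)x^2-\tilde Z}\psi-cd_n\Bigr)+o_P(1).
\]
As $\Lambda\ge0$, Fatou's lemma gives $\liminf E\Lambda/\psi\ge EF^\delta_\theta(d)$ along the subsequence. Here $F^\delta$ is $F$ with $d_a+\delta$ in place of $d_a$ in the covariance. With $f$ from (\ref{f}),
\[
M(\theta)\le F_\theta(d+\delta f)\le F^\delta_\theta(d)+K\delta .
\]
For $K\delta<\epsilon$ this contradicts the choice of $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}, upper bound]
We change $\pi^0$ only when Step 3 finds an unbalanced basis in season 1. The analysis of type $0$ is unaffected. Let $\theta$ be unbalanced and put $\psi=n^{\alpha(\theta)}$. Its first season is then unbalanced. Apart from accidents, which contribute $o(\psi)$, Step 3 finds the true basis within $O(n_2)$ periods, with an estimate $\bar\theta$ within $\kappa^2$ of $\theta$.

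The policy now acts as if the horizon began afresh with empty stocks. This changes regret and deficit by $O(n_2)$. We condition on $\bar\theta$, and all bounds below are uniform in it. Activations within a block are spread evenly, and we ignore rounding, whose effect is $O(1)$.

\emph{The policy.} Let $d$ minimize $F_{\bar\theta}$ on $\cD_{\bar\theta}$. By Lemma \ref{lem:psi}, $F_\theta(d)\le M(\theta)+o(1)$. Put
\[
p^1=x^1_b(\bar\theta)+\psi d/n,\qquad p^2=x^2_b(\bar\theta),\qquad \ell=\lceil\sqrt\kappa\,n\rceil .
\]
In season $i$ use the proportions $p^i+\kappa e^i(\bar\theta)$ for the first half, and then $p^i-\kappa e^i(\bar\theta)$ until $\ell$ periods remain. At that time form $\hat\theta^{(i)}$ from $\bar\theta$ by re-estimating the bandits in $U_2$ from their outcomes since the restart. Let $\hat c^{(i)}$ be its cost matrix, and let $(\hat x,\hat q)=(x_b,q_b)(\hat\theta^{(1)})$. The closing $\ell$ periods bring the counts of the season to
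\[
T^1=n\hat x^1+\psi d,\qquad T^2=n\hat x^2+\xi .
\]
Here $(\xi,\eta)$ attains $\Psi_{\hat\theta^{(2)}}(V)$, where
\[
V=Q'+\ell r^2-\hat c^{(2)}(n\hat x^2-T')-n\hat q^2 ,
\]
and $Q'$ and $T'$ are the stock and the counts of season 2 when its closing block starts.

\emph{The loss.} The sample sizes behind $\hat\theta^{(1)}$ are deterministic. They are $(1+o(1))nx^1_a$ on $B_1$ and $(1+o(1))\psi d_a$ on $\cN$. By Hoeffding's inequality, outside an event of probability $o(1/n)$ the vectors $n(\hat x-x)$, $n(\hat q-q)$ and $V$, and all partial sums of centered costs, are $O(\psi\log n)$. We discard that event. The closing proportions are then $x^i+O(\kappa)$ and are nonnegative off $B_i$, so the policy is well defined. Below, $o(\psi)$ refers to mean absolute value.

A closing block has noise $O(\sqrt\ell)$. Estimation errors of the basic bandits affect its cost by $O(\ell/\sqrt n)$. The other bandits are used $O(\psi)$ times in mean, and their costs are known up to $o(1)$. All these errors are $o(\psi)$. So the cost of season 1 is $\hat c^{(1)}T^1+o(\psi)$, and
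\begin{equation}\label{ends}
Q^1=n\hat q^1-\psi\,cd+o(\psi),\qquad Q^2=n\hat q^2+\eta+o(\psi).
\end{equation}
Let $Z'$ be the centered cost of the first $n-\ell$ periods of season 2. Since $\hat q^1+r^2-\hat q^2=\hat c^{(1)}\hat x^2$,
\[
V=-\psi\,cd+n(\hat c^{(1)}-c)x^2-Z'+o(\psi).
\]
The two random terms are independent sums of deterministic numbers of independent vectors. After division by $\psi$, their total covariance is that of $G_d$ up to $o(1)$. The central limit theorem and the Lipschitz property give $E\Psi_\theta(V)/\psi=E\Psi_\theta(G_d-cd)+o(1)$. Lemma \ref{lem:psi}(ii) gives $\phi^2\cdot\xi+\gamma^2\cdot\eta=\Psi_\theta(V)+o(\psi)$. With (\ref{ends}) we obtain $E\Lambda=(F_\theta(d)+o(1))\psi$.

\emph{The deficit.} Consider time $t\le n-\ell$ within season $i$. A stock $j\notin J_{i-1}$ is at least $\ell q^{i-1}_j-O(\kappa n)>0$. For $j\in J_{i-1}$, the mean gain since the start of the season is at least
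\[
\kappa\min(t,n-t)-O(\kappa^2t)\ge\tfrac12\kappa^{3/2}t .
\]
By (\ref{azuma}), the deficit grows by $O(\kappa^{-9/2})$ in mean up to time $n-\ell$. In the closing block each stock stays within $o(\psi)$ of the line joining its end values. By (\ref{ends}), $d\in\cD_{\bar\theta}$ and the constraints on $\eta$, the final values are at least $-o(\psi)$. Hence $ED=o(\psi)$, and Lemma \ref{lem:wait} completes the proof.
\end{proof}

\end{document}
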